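\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\CARET}{\textsf{CaRet}}
\newcommand{\ECNTL}{\textsf{EC\_NTL}}
\newcommand{\NMTL}{\textsf{NMTL}}
\newcommand{\NWTL}{\textsf{NWTL}}
\newcommand{\MTL}{\textsf{MTL}}
\newcommand{\FO}{\textsf{FO}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\EC}{\mathsf{EC}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gl}{\mathsf{g}}
\newcommand{\ab}{\mathsf{a}}
\newcommand{\ca}{\mathsf{c}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Pa}{\mathsf{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Cnt}{\mathsf{C}}
\newcommand{\nx}{{\rhd}}
\newcommand{\pv}{{\lhd}}
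\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\ins}{\mathit{in}}
\newcommand{\go}{\mathit{go}}
\newcommand{\lng}{\mathit{long}}
\newcommand{\flt}{\mathit{flat}}
\newcommand{\young}{\mathit{young}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\cl}{\mathrm{cl}}

\title{Call durations and the expressive power of\\
timed context-free temporal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logics \ECNTL\ and \NMTL\ of Bozzelli, Murano and Peron measure time along
the abstract paths and the caller paths of a recursive computation. We ask what
these measurements add to ordinary timed modalities and untimed context-free
ones. In the pointwise semantics, over finite or infinite timed words, they add
exactly one kind of atomic test: the comparison of the duration of a call with a
constant. Given the two global clock modalities, any one of the three local clock
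modalities of \ECNTL\ defines the other two. We determine all inclusions among
the 32 fragments obtained by selecting clock modalities, and find 18 distinct
classes. We then show that call durations also suffice for every timed modality
whose witnesses are described by an untimed first-order or monadic second-order
formula. This gives Kamp-style theorems for timed nested words. For instance,
first-order logic with guarded non-punctual metric quantifiers is equivalent to
the untimed logic \NWTL\ extended with call durations and ordinary counting
modalities. Call durations cannot be eliminated in turn, even in the presence of
full \MTL\ with past, counting, and arbitrary untimed modalities.
\end{abstract}

\section{Introduction}

Temporal logics for recursive programs are interpreted over words in which
procedure calls are matched with returns. The logic \CARET~\cite{AEM04} has
modalities for three kinds of paths through such a word. The \emph{global} path
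visits every position, an \emph{abstract} path stays in one activation of a
procedure, and a \emph{caller} path descends the call stack.

Bozzelli, Murano and Peron~\cite{BMP} put a dense-time metric on all three.
Their logic \NMTL\ attaches intervals to the until and since modalities of
\CARET. Their logic \ECNTL\ extends \CARET\ with five clock modalities: the
global predictor $\nx^\gl$ and recorder $\pv^\gl$ of event-clock
logic~\cite{RS99}, and three new ones, $\nx^\ab$, $\pv^\ab$ and $\pv^\ca$, which
we call \emph{local}. They show that removing all three local modalities loses
expressive power~\cite[Theorem~2]{BMP}. We ask \emph{what exactly is lost, and
whether measuring time along still other paths would gain anything more}.

\medskip\noindent\textbf{Real-time pushdown formalisms.}
For event-clock nested automata, the three local kinds of clocks give mutually
incomparable classes~\cite{ECNA}, so one might expect the same of the logic. An
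older and simpler device is the timed stack~\cite{AAS12,BDKPT16}, which tests the
age of a symbol when it is popped, that is, the duration of a call. Clemente and
Lasota~\cite{CL15} remove such tests from nondeterministic automata. They use the
fact that an upper bound on an outer call implies the same bound on inner calls,
and dually for lower bounds; the idea is adapted in~\cite{ECNA}. We use this
monotonicity too. Those constructions, however, guess information and reset
clocks freely, and a temporal formula can do neither.

\medskip\noindent\textbf{Expressive completeness.}
On untimed nested words, the temporal logic \NWTL\ is equivalent to first-order
logic~\cite{NWTL}. On timed models without nesting, a standard yardstick is the
logic \textsf{Q2MLO} of Hirshfeld and Rabinovich~\cite{HR04}, in which a distance
constraint may only guard a quantifier over a formula with two free variables.
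Capturing it requires modalities that count~\cite{HR07}. Completeness theorems
for it and for related first- and second-order logics are known in the continuous
and pointwise semantics; see~\cite{HRS98,Hunter13,Ho19,HM24,Mighty}. We know of no
such theorem for a temporal logic over words that are both timed and nested.

\medskip\noindent\textbf{Our contribution.}
We work in the pointwise semantics with integer constants, over finite or
time-divergent infinite words. A \emph{duration predicate} states that the
current position is a call which returns in less than (or at most) $\kappa$ time
units.
\begin{itemize}
\item All timed abstract and caller modalities of \ECNTL\ and \NMTL, punctual
ones included, can be eliminated in favour of global timed modalities, \CARET,
and duration predicates. The translation is linear in the number of distinct
subformulas and uses no auxiliary propositions (Theorem~\ref{thm:elim}).
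\item Given both global clock modalities, each local one yields all of \ECNTL.
Two rules account for every inclusion among the 32 fragments
(Theorem~\ref{thm:lattice}).
\item Duration predicates are needed for every positive constant, whatever
untimed modalities are added to \MTL\ with past and counting
(Theorem~\ref{thm:needed}). This strengthens~\cite[Theorem~2]{BMP}.
\item Duration predicates suffice for the nested analogue $\Q[\FO]$ of
\textsf{Q2MLO}, and for its second-order version $\Q[\MSO]$
(Theorem~\ref{thm:kamp}). In particular, once \ECNTL\ is given the untimed \MSO\
modalities, no non-punctual timed modality along an \MSO-definable path adds to
its power.
\end{itemize}
Table~\ref{tab} collects the equivalences. The Appendix contains the
inexpressibility proofs and the proofs of two combinatorial lemmas.

\begin{table}[t]
\centering
\caption{Each logic is equivalent to the combination of the two entries on its
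right with the duration predicates. In no row can these predicates be omitted.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Logic & Untimed modalities & Global timed modalities\\
\hline
\ECNTL & \CARET & clocks\\
non-punctual \NMTL & \CARET & non-punctual until and since\\
\NMTL & \CARET & until and since\\
non-punctual $\Q[\FO]$ & \NWTL & counting\\
$\Q[\FO]$ & \NWTL & counting, punctual $\F$ and $\Pa$\\
non-punctual $\Q[\MSO]$ & \MSO-definable & clocks\\
$\Q[\MSO]$ & \MSO-definable & clocks, punctual $\F$ and $\Pa$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

A \emph{timed word} has a nonempty initial segment of $\mathbb N$ as its set of
positions. Each position $x$ carries a set of propositions and a timestamp
$\tau_x\ge0$. Timestamps are nondecreasing, and unbounded if the word is
infinite. The \emph{distance} of $x$ and $y$ is $|\tau_y-\tau_x|$.

\medskip\noindent\textbf{Arcs and paths.}
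Each position is a call, a return or an internal action, as indicated by the
propositions $\call$, $\ret$ and $\mathit{int}$. Calls and returns are matched
like brackets, and some may remain unmatched. A matched pair $(c,r)$ is an
\emph{arc}, and its \emph{duration} is $\tau_r-\tau_c$. Every call or return
strictly inside an arc is matched inside that arc.

The \emph{abstract successor} of a call is its matching return, if there is one.
That of any other position $x$ is $x+1$, provided $x+1$ exists and is not a
return. The maximal chains of abstract successors are the \emph{abstract paths};
they partition the positions. A call $c<x$ is \emph{open at} $x$ if it is
unmatched or its return is greater than $x$. The last such call is the
\emph{caller} of $x$. The \emph{caller path} of $x$ consists of $x$ and the calls
open at $x$. Positions on one abstract path have the same caller. The
\emph{global path} consists of all positions. We refer to the three paths of $x$
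by $\ab$, $\ca$ and $\gl$.

\medskip\noindent\textbf{Intervals and thresholds.}
Intervals $I\subseteq[0,\infty)$ are nonempty and have endpoints in
$\mathbb N\cup\{\infty\}$. A \emph{threshold} is a set $[0,\kappa)$, $[0,\kappa]$
or $[0,\infty)$ with $\kappa\in\mathbb N$. A modality indexed by the empty
threshold is read as false. Let $I^-$ be the set of nonnegative reals below $I$,
and let $I^+=I^-\cup I$. Both are thresholds, and $I=I^+\setminus I^-$.

\medskip\noindent\textbf{The logics.}
For $d\in\{\gl,\ab\}$, the formula $\varphi\Un^d_I\psi$ holds at $x$ if some
$y>x$ on the $d$-path of $x$ (a \emph{witness}) satisfies $\psi$, is at a distance
in $I$ from $x$, and $\varphi$ holds at all positions of the path strictly between
the two. For $d\in\{\gl,\ab,\ca\}$, the formula $\varphi\Si^d_I\psi$ is defined in
the same way with $y<x$. These modalities and the Boolean connectives form \NMTL.
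We omit the interval $[0,\infty)$; the formulas using no other interval form
\CARET. We abbreviate
\[
\X^d\psi=\bot\Un^d\psi,\qquad \Y^d\psi=\bot\Si^d\psi,\qquad
\F^d_I\psi=\top\Un^d_I\psi,\qquad \Pa^d_I\psi=\top\Si^d_I\psi .
\]
The clock formula $\nx^d_I\psi$ (resp., $\pv^d_I\psi$) holds at $x$ if the nearest
$\psi$-position after (resp., before) $x$ on the $d$-path of $x$ exists and is at
a distance in $I$. The logic \ECNTL\ is \CARET\ with $\nx^\gl$, $\pv^\gl$,
$\nx^\ab$, $\pv^\ab$ and $\pv^\ca$.

We write $\equiv$ for equivalence at all positions of all timed words. For a
threshold $T$,
\begin{equation}\label{eq:clock}
\nx^d_I\psi\equiv\F^d_{I^+}\psi\wedge\neg\F^d_{I^-}\psi,
\qquad
\varphi\Un^d_T\psi\equiv(\varphi\Un^d\psi)\wedge\nx^d_T\psi,
\end{equation}
and likewise in the past. An interval is \emph{punctual} if it is
$[\kappa,\kappa]$ with $\kappa\ge1$. Counting $[0,0]$ as non-punctual is harmless,
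since
$\varphi\Un^d_{[0,0]}\psi\equiv(\varphi\Un^d\psi)\wedge
\neg(\neg\psi\Un^d_{(0,\infty)}\psi)$, and likewise in the past.

The \emph{counting modality} $\Cnt^k_T\psi$ holds at $x$ if at least $k$ positions
$y>x$ satisfy $\psi$ and $\tau_y-\tau_x\in T$. Here $T$ is a threshold.
``Counting'' always includes the past version of this modality. An \emph{untimed
modality} is any operator whose truth set depends only on the untimed word and on
the truth sets of its arguments.

All our translations preserve truth at every position. All our separations hold
already for languages, that is, for truth at position $0$.

\section{Call durations in \ECNTL\ and \NMTL}

\begin{definition}
Let $T$ be a threshold. An arc is \emph{$T$-short} if its duration is in $T$, and
\emph{$T$-long} otherwise. The \emph{duration predicate} $\D_T$ holds exactly at
the calls of $T$-short arcs.
\end{definition}

An arc nested in a short arc is short. Thus the short arcs hide certain blocks of
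the word. Within a block all distances are in $T$, and outside the blocks a global
modality can follow an abstract path by ignoring the hidden positions.

\begin{theorem}\label{thm:elim}
Over \CARET\ with the duration predicates:
\begin{enumerate}
\item timed $\Un^\ab$ is definable from timed $\Un^\gl$, and timed $\Si^\ab$ and
$\Si^\ca$ are definable from timed $\Si^\gl$; a non-punctual modality is defined
without punctual intervals;
\item $\nx^\ab$ is definable from $\nx^\gl$, and $\pv^\ab$ and $\pv^\ca$ are
definable from $\pv^\gl$.
\end{enumerate}
The translations are linear in the number of distinct subformulas.
\end{theorem}

\begin{proof}
For a threshold $T$, put
\[
\ins_T=\Y^\ca\D_T,\qquad \lng_T=\call\wedge\neg\D_T,\qquad
\go_T=\X^\ab\top\wedge\neg\lng_T .
\]
The formula $\ins_T$ holds exactly at the positions strictly inside some $T$-short
arc. It is constant along an abstract path. Where it holds, all distances on that
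path are in $T$.

\smallskip\noindent\emph{Abstract modalities.}
If a position satisfies $\neg\ins_T\wedge\go_T$, then its abstract successor is
the next position of the word that satisfies $\neg\ins_T$. Hence
\[
\flt_T=\neg\ins_T\wedge\go_T\wedge
\bigl((\ins_T\vee(\varphi\wedge\go_T))\Un^\gl_I(\neg\ins_T\wedge\psi)\bigr)
\]
holds at $x$ iff $x$ satisfies $\neg\ins_T$ and $\varphi\Un^\ab_I\psi$ has a
witness $y$ such that all calls of the abstract path in $[x,y)$ satisfy $\D_T$.
With $\chi=\lng_{I^-}\wedge(\varphi\Un^\ab\psi)$, we claim that
\begin{equation}\label{eq:abs}
\varphi\Un^\ab_I\psi\ \equiv\ \flt_{I^+}\vee\flt_{I^-}\vee
\Bigl(\ins_{I^+}\wedge\bigl(\chi\vee(\varphi\Un^\ab(\varphi\wedge\chi))\bigr)\Bigr).
\end{equation}
The first two disjuncts imply the left side. The third gives a witness $y$ for
$\varphi\Un^\ab\psi$ such that $[x,y]$ lies in an $I^+$-short arc and contains an
$I^-$-long arc. So $\tau_y-\tau_x\in I^+\setminus I^-=I$.

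Conversely, let $y$ witness the left side at $x$. All calls of the path in $[x,y)$
satisfy $\D_{I^+}$, so $\flt_{I^+}$ holds unless $\ins_{I^+}$ does. Suppose that
$\ins_{I^+}$ holds. Since $\tau_y-\tau_x\notin I^-$, the formula $\ins_{I^-}$
fails. If all those calls satisfy $\D_{I^-}$, then $\flt_{I^-}$ holds. Otherwise
the third disjunct holds.

The case of $\Si^\ab_I$ is the mirror image. Replace $\Un$ by $\Si$, replace
$\X^\ab$ by $\Y^\ab$, use $\ret\wedge\neg\Y^\ab\D_T$ for $\lng_T$, and keep
$\ins_T$.

\smallskip\noindent\emph{Caller modalities.}
We use two facts about a call $y<x$. If $y$ satisfies $\D_T$ and is open at $x$,
then $\tau_x-\tau_y\in T$. If $y$ satisfies $\lng_T$ and $\tau_x-\tau_y\in T$,
then $y$ is open at $x$. They give
\begin{equation}\label{eq:caller}
\Pa^\ca_T\psi\equiv\Pa^\ca(\psi\wedge\D_T)\vee\Pa^\gl_T(\psi\wedge\lng_T).
\end{equation}
Let $J=[0,\infty)\setminus I^-$ and $\theta=\varphi\Si^\ca\psi$. As in the proof
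of~\cite[Lemma~1]{BMP},
\begin{equation}\label{eq:lower}
\varphi\Si^\ca_J\psi\equiv\theta\wedge\neg\Pa^\ca_{I^-}\neg(\varphi\wedge\theta).
\end{equation}
Indeed, a witness for the left side precedes every open call at a distance in
$I^-$, so these calls satisfy $\varphi\wedge\theta$. For the converse, use
$\theta$ at the earliest such call, or at $x$ if there is none. Finally,
\begin{equation}\label{eq:both}
\varphi\Si^\ca_I\psi\equiv(\varphi\Si^\ca_J\psi)\wedge
\bigl(\Pa^\ca_J(\psi\wedge\D_{I^+})\vee\Pa^\gl_I(\psi\wedge\lng_{I^+})\bigr).
\end{equation}
By the two facts, the second conjunct is equivalent to $\Pa^\ca_I\psi$. So the
left side implies the right. If both conjuncts hold, the last open $\psi$-call at
a distance in $J$ witnesses the left side. Applying~\eqref{eq:both},
\eqref{eq:lower} and~\eqref{eq:caller} in this order completes item~1.

For item~2, apply~\eqref{eq:clock} to pass to modalities indexed by thresholds.
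Then apply~\eqref{eq:abs}, its mirror image, or~\eqref{eq:caller}. The resulting
global timed modalities are indexed by thresholds, and~\eqref{eq:clock} turns them
back into clocks. Each modality gives rise to boundedly many new subformulas.
\end{proof}

Since $\D_T\equiv\call\wedge(\bot\Un^\ab_T\top)\equiv\call\wedge\nx^\ab_T\top$,
the first three equivalences of Table~\ref{tab} follow. As an example, take the
stack requirement $\pv^\ca_{[0,k]}p_B$ from~\cite{BMP}: some active invocation of
procedure $B$ began at most $k$ time units ago. By~\eqref{eq:caller}, it says that
either an invocation of $B$ lasting at most $k$ is active, or a longer one
(possibly non-returning) began in the last $k$ time units.

\subsection{Comparing the clock modalities}

An abstract clock measures the duration of a call directly. The caller clock does
not, because a call is no longer open at its own return. Either global clock
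closes this gap.

\begin{lemma}\label{lem:dur}
Over \CARET, the duration predicates are definable from $\nx^\ab$, from $\pv^\ab$,
from $\{\pv^\ca,\nx^\gl\}$, and from $\{\pv^\ca,\pv^\gl\}$.
\end{lemma}

\begin{proof}
Clearly $\D_T\equiv\call\wedge\nx^\ab_T\top\equiv\call\wedge\X^\ab\pv^\ab_T\top$.
With $\young=\pv^\ca_T\top$, we show
\begin{align*}
\D_T&\equiv\call\wedge\X^\ab\top\wedge(\X^\ab\young\vee\nx^\gl_T\neg\young),\\
\D_T&\equiv\call\wedge\X^\ab\Bigl(\young\vee\bigl(\Y^\gl(\call\vee\young)\wedge
\pv^\gl_T(\call\wedge\neg\X^\ab\young)\bigr)\Bigr).
\end{align*}
All these formulas fail except at matched calls, so consider an arc $(c,r)$. If
$r$ is young, the arc is short, because the caller of $r$ precedes $c$. Both right
sides then hold. Assume from now on that $r$ is not young. Every $z$ with $c<z<r$
has its caller in $[c,z)$, so
\[
(*)\qquad \text{if $c<z<r$ and $\tau_z-\tau_c\in T$, then $z$ is young.}
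\]
The first position $z>c$ that is not young satisfies $z\le r$. If the arc is
short, then $\tau_z-\tau_c\in T$. If $\tau_z-\tau_c\in T$, then $z=r$ by $(*)$,
and the arc is short. This proves the first equivalence.

For the second, note that either $r-1=c$, or $r-1$ is not a call and has caller
$c$. Hence $\Y^\gl(\call\vee\young)$ holds at $r$ iff $r-1=c$ or
$\tau_{r-1}-\tau_c\in T$. This condition is necessary for the arc to be short.
When it holds, all positions strictly inside the arc are young by $(*)$. Then $c$
is the last position before $r$ that satisfies $\call\wedge\neg\X^\ab\young$, so
the global clock measures the arc.
\end{proof}

For a set $M$ of clock modalities, let $\EC[M]$ be \CARET\ extended with $M$.
Obtain $\cl(M)$ from $M$ by two rules:
\begin{itemize}
\item if $M$ contains $\nx^\gl$ and some local modality, add $\nx^\ab$;
\item if $M$ contains $\pv^\gl$ and some local modality, add $\pv^\ab$ and
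$\pv^\ca$.
\end{itemize}

\begin{theorem}\label{thm:lattice}
Over finite (resp., infinite) timed words, every language of $\EC[M]$ is definable
in $\EC[N]$ iff $M\subseteq\cl(N)$. The 32 fragments form exactly 18 classes. In
particular, $\nx^\gl$, $\pv^\gl$ and any one local modality give all of \ECNTL.
\end{theorem}

\begin{proof}
If one of the rules applies to $N$, then $\EC[N]$ defines the duration predicates
by Lemma~\ref{lem:dur}, and the added modalities by Theorem~\ref{thm:elim}. The
converse is proved in Appendix~\ref{app:sep}. The classes therefore correspond to
the sets with $\cl(M)=M$. There are 8 of these with no global modality, 5 whose
only global modality is $\nx^\gl$, 3 whose only global modality is $\pv^\gl$, and
2 with both.
\end{proof}

The same argument shows that the duration predicates cannot be eliminated, and
that no finite set of them is enough.

\begin{theorem}\label{thm:needed}
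Let $\kappa\ge1$. Over finite (resp., infinite) timed words, some language is
definable in \CARET\ with $\D_{[0,\kappa)}$, but not by any formula built from
arbitrary untimed modalities, $\Un^\gl_I$ and $\Si^\gl_I$ with arbitrary
intervals, counting modalities, and the predicates $\D_T$ with
$T\notin\{[0,\kappa),[0,\kappa]\}$.
\end{theorem}

The proof is also in Appendix~\ref{app:sep}.

\section{Guarded metric logics over timed nested words}

Abstract and caller paths are only two ways of choosing the position to which time
is measured. One could also use the summary paths of~\cite{NWTL}, or measure the
time since the last failure in any procedure invoked, directly or not, by the
current activation. We now allow all definable choices.

View an untimed word as a structure with the order $<$, the binary relation of
arcs, and a unary predicate for each proposition. Let $\LL$ be \FO\ or \MSO\ over
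this signature, with further unary predicates $Z_1,\dots,Z_n$. These formulas do
not mention time.

\begin{definition}
For an $\LL$-formula $\rho(x,y)$ and an interval $I$, the formula
$\langle\rho\rangle_I(\varphi_1,\dots,\varphi_n)$ holds at $x$ iff
\[
\exists y\,\bigl(\rho(x,y)\wedge|\tau_y-\tau_x|\in I\bigr),
\]
where $Z_i$ denotes the truth set of $\varphi_i$. The logic $\Q[\LL]$ is the
closure of the propositions under the Boolean connectives and these modalities.
\end{definition}

Without arcs and punctual intervals, $\Q[\FO]$ is pointwise \textsf{Q2MLO} in
modal notation. An $\LL$-formula $\alpha(x)$ defines an \emph{untimed
$\LL$-modality}, namely $\langle x=y\wedge\alpha(x)\rangle_{[0,\infty)}$.

The logic \NWTL\ has global and abstract next and previous modalities, and until
and since along summary paths. We only need the following theorem
of~\cite{NWTL}: over finite (resp., infinite) nested words, \NWTL\ formulas and
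\FO\ formulas with one free variable define the same sets of positions.

\begin{theorem}\label{thm:kamp}
Over finite (resp., infinite) timed words:
\begin{enumerate}
\item non-punctual $\Q[\FO]$ is equivalent to \NWTL\ with the duration predicates
and the counting modalities;
\item non-punctual $\Q[\MSO]$ is equivalent to the logic of untimed
\MSO-modalities, duration predicates, $\nx^\gl$ and $\pv^\gl$, and also to \ECNTL\
with untimed \MSO-modalities;
\item the full logics $\Q[\FO]$ and $\Q[\MSO]$ are equivalent to the respective
logics above extended with $\F^\gl_I$ and $\Pa^\gl_I$ for punctual $I$.
\end{enumerate}
\end{theorem}

Call durations decide some distance constraints outright. We show that on the
remaining pairs of positions, a definable relation carries only a bounded amount
of information across each cut of the word. Such relations can be handled by
global modalities.

\subsection{Critical pairs}

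Let $T$ be a threshold. A pair $x<y$ is \emph{$T$-covered} if $c\le x<y\le r$ for
some $T$-short arc $(c,r)$. It is \emph{$T$-blocked} if $x\le c<r\le y$ for some
$T$-long arc $(c,r)$. Otherwise it is \emph{$T$-critical}. The distance of a
covered pair is in $T$, and that of a blocked pair is not. All three notions are
first-order definable from $\D_T$.

A set $R$ of pairs $x<y$ has \emph{width at most $K$} if, for every $m$, the
Boolean matrix $(R(x,y))_{x\le m<y}$ has at most $K$ distinct rows and at most $K$
distinct columns. The width of a set of pairs $x>y$ is that of its converse. The
relation of arcs has unbounded width, so the restriction in the next lemma is
essential.

\begin{lemma}\label{lem:width}
For every \MSO\ formula $\rho(x,y)$ there is $K$ with the following property. In
every timed word, for every interpretation of the $Z_i$ and every threshold $T$,
the set of $T$-critical pairs satisfying $\rho$ has width at most $K$.
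\end{lemma}

\begin{proof}
Treat $\D_T$ as one more unary predicate. Let $\rho'$ define the set in question,
and let $q$ be its quantifier rank. Fix $m$. The arcs $(c,r)$ with $c\le m<r$ form
a finite nested chain, in which the short arcs lie inside the long ones. Let
$(c_0,r_0)$ be the outermost short arc of the chain, or $(m+1,m)$ if there is
none. Let $(c_1,r_1)$ be its innermost long arc, or $(-1,\infty)$ if there is
none. Divide the positions into four possibly empty \emph{zones}:
\begin{align*}
\mathit{In}&=\{z: c_0\le z\le r_0\}, &
\mathit{Left}&=\{z: c_1<z<c_0\},\\
\mathit{Out}&=\{z: z\le c_1\text{ or }z\ge r_1\}, &
\mathit{Right}&=\{z: r_0<z<r_1\}.
\end{align*}
No arc joins two zones. For $\mathit{In}$ and $\mathit{Out}$ this follows from
well-nesting. An arc from $\mathit{Left}$ to $\mathit{Right}$ would belong to the
chain, and would lie outside all its short arcs and inside all its long arcs,
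which is impossible.

Mark the zones, and the two halves of $\mathit{Out}$, by fresh unary predicates.
These marks determine the order between positions of different zones. So the word
is quantifier-free definable in the disjoint union of its zones. We now use the
composition theorem for disjoint unions (see~\cite{Mak04}): the rank-$q$ \MSO\
type of a disjoint union of relational structures with distinguished elements is
determined by the rank-$q$ types of the summands.

Colour each position $z$ by its zone and by the rank-$q$ type of that zone with
$z$ distinguished. The number of colours has a bound $K$ that depends only on
$\rho$. Let $x\le m<y$. If $x$ and $y$ lie in different zones, their colours
determine $\rho'(x,y)$, by composition. If they lie in the same zone, it is
$\mathit{In}$ or $\mathit{Out}$. The pair is then covered or blocked, and
$\rho'(x,y)$ is false. Thus each entry of the matrix depends only on the colours
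of its row and column.
\end{proof}

\subsection{From bounded width to global modalities}

The next two lemmas involve neither time nor nesting. A partial function $h$ on
positions is \emph{$K$-thin} if $h(x)>x$ on its domain and, for every $m$, there
are at most $K$ values $h(x)$ with $x\le m<h(x)$. For functions with $h(x)<x$, the
inequalities are reversed. We write $R(x)=\{y:R(x,y)\}$.

\begin{lemma}\label{lem:convex}
If $R$ has width at most $K$, then $R=R_1\cup\dots\cup R_K$ and there are sets
$B_1,\dots,B_K$ of positions such that each $R_j(x)$ consists of consecutive
elements of $B_j$, and the partial functions $\min R_j(x)$ and $\max R_j(x)$ are
$K$-thin. The $R_j$ and $B_j$ are defined from $<$ and $R$ by first-order formulas
that depend only on $K$ and on the direction of $R$.
\end{lemma}

\begin{lemma}\label{lem:thin}
The range of a $K$-thin function $h$ can be partitioned into sets
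$H_0,\dots,H_{K-1}$ such that, whenever $h(x)\in H_i$, the position $h(x)$ is
among the $K$ nearest elements of $H_i$ on its side of $x$. The $H_i$ are defined
from $<$ and $h$ by first-order formulas that depend only on $K$ and on the
direction of $h$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:comb}.

\begin{proof}[Proof of Theorem~\ref{thm:kamp}]
Duration predicates, counting modalities, $\F^\gl_I$ and $\Pa^\gl_I$ have the form
$\langle\rho\rangle_I$ with $\rho$ first-order. Abstract and caller paths are
\MSO-definable. Together with~\eqref{eq:clock}, this gives the inclusions into
$\Q[\LL]$.

For the converse, call a formula \emph{basic} if it is built from propositions,
duration predicates, untimed $\LL$-modalities and counting modalities. We express
$\langle\rho\rangle_I$, applied to propositions, by a basic formula, using
$\F^\gl_I$ and $\Pa^\gl_I$ in addition if $I$ is punctual. Nested formulas are then
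translated by substitution. Witnesses $y=x$ are covered by an untimed modality. We
treat witnesses $y>x$. The argument for $y<x$ is the same, since the three lemmas
apply in both directions.

\smallskip\noindent\emph{Step 1: reduction to bounded width.}
A pair that is $I^+$-covered and $I^-$-blocked has its distance in $I$. The
existence of such a witness is an untimed $\LL$-property of the propositions,
$\D_{I^+}$ and $\D_{I^-}$. Any pair with distance in $I$ is neither $I^+$-blocked
nor $I^-$-covered. So, unless it is of the kind just treated, it is $I^+$-critical
or $I^-$-critical. By Lemma~\ref{lem:width}, it remains to express
\[
\text{``some $y\in R(x)$ has $\tau_y-\tau_x\in I$''}
\]
for an $\LL$-definable relation $R$ of width at most $K$. By
Lemma~\ref{lem:convex}, we may treat each $R_j$ separately.

\smallskip\noindent\emph{Step 2: reduction to endpoints.}
Some $y\in R_j(x)$ is at a distance in $I$ iff the following three conditions
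hold:
\begin{enumerate}
\item[(i)] $\min R_j(x)$ exists and is at a distance in $I^+$;
\item[(ii)] $\max R_j(x)$, if it exists, is at a distance outside $I^-$;
\item[(iii)] $\F^\gl_I B_j$ holds at $x$.
\end{enumerate}
Necessity is clear. For sufficiency, let $y$ witness~(iii). If $y$ precedes all of
$R_j(x)$, then the minimum is at a distance in $I$, by~(i). If $y$ follows all of
$R_j(x)$, then the maximum is, by~(ii). Otherwise $y\in R_j(x)$, because $R_j(x)$
consists of consecutive elements of $B_j$.

Conditions (i) and (ii) are basic. Indeed, let $h$ be $\LL$-definable and
$K$-thin. By Lemma~\ref{lem:thin}, $h(x)$ exists and is at a distance in a
threshold $T$ iff $x$ satisfies
\[
\bigvee_{i<K}\ \bigvee_{1\le k\le K}
\Bigl(\text{``$h(x)$ is the $k$-th element of $H_i$ after $x$''}\wedge
\Cnt^k_TH_i\Bigr).
\]
If $I$ is a threshold, (i) alone is sufficient. If $I$ is unbounded, (i) and (ii)
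are sufficient; here we use divergence when $R_j(x)$ is infinite. If $I$ is
punctual, (iii) is an allowed formula. These three cases are complete.

\smallskip\noindent\emph{Step 3: the remaining intervals.}
Let $I$ have finite endpoints $\ell<u$. We must express $\F^\gl_IB$ for a basic
$B$. This concerns the global path only, and we use a gap-counting argument of the
kind found in~\cite{Ho19}. Let $G=B\wedge\neg\Cnt^1_{[0,1)}B$. Let $\rho_k(x,y)$
say that $x<y$, that $y$ satisfies $B$, and that at least $k$ positions strictly
between them satisfy $G$. Then
\[
\neg\F^\gl_IB\ \equiv\ \neg\Cnt^1_{I^+}B\ \vee
\bigvee_{1\le k\le \ell+1}
\bigl(\Cnt^k_{I^-}G\wedge\neg\langle\rho_k\rangle_{I^+}(B,G)\bigr).
\]
Each disjunct excludes a later $B$-position at a distance in $I$. Conversely,
suppose that $\F^\gl_IB$ fails at $x$ and $\Cnt^1_{I^+}B$ holds. Let $z>x$ be the
last $B$-position at a distance in $I^-$. Every later $B$-position is at a
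distance outside $I^+$, and hence at least $u-\ell\ge1$ after $z$. So $z$
satisfies $G$. Distinct $G$-positions are at least $1$ apart, so $z$ is the $k$-th
of them after $x$ for some $k\le\ell+1$. The disjunct for this $k$ holds. Finally,
$\langle\rho_k\rangle_{I^+}$ is indexed by a threshold, and so has a basic
translation by Steps~1 and~2.

\smallskip\noindent\emph{Step 4: the final logics.}
For $\LL=\FO$, replace the untimed modalities by \NWTL\ formulas, using the
theorem of~\cite{NWTL} with their arguments read as propositions. For $\LL=\MSO$,
number the $\psi$-positions from the left, and let $\psi_i$ select those whose
number is $i$ modulo $k$. This is an untimed \MSO-modality, and
$\Cnt^k_T\psi\equiv\bigwedge_{i<k}\nx^\gl_T\psi_i$. Past counting is treated in
the same way.
\end{proof}

\section{Conclusions}

In \ECNTL, in \NMTL, and in the guarded metric logics $\Q[\FO]$ and $\Q[\MSO]$,
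the duration of a call is the only primitive that has to refer to both time and
nesting. Every other modality can be chosen to ignore one of the two, and the
duration predicates cannot be dispensed with. For \ECNTL\ and \NMTL\ the
translations are linear. For the guarded logics they pass through logical types,
and we claim no elementary bound. We have not treated the continuous semantics, or
first-order logic with unguarded distance constraints.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs of the separations in Theorems~\ref{thm:lattice}
and~\ref{thm:needed}}\label{app:sep}

We fix an untimed word and vary only its timestamps. The separating property
locates the place where a monotone sequence of $n$ distances crosses $\kappa$. A
formula of the weaker logic can only search for this place by boundedly many
probes.

\medskip\noindent\textbf{Test words.}
We use the six families below, with $n$ odd, and with $\kappa=1$ except in the
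proof of Theorem~\ref{thm:needed}. Brackets denote calls and returns, the letters
$a$ and $b$ denote internal actions carrying these propositions, and $\langle_b$
is a call carrying $b$. Put $T_0=[0,\kappa)$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\hline
 & Word & Test $t$ & Timed modalities of the weaker logic\\
\hline
1 & $a^n\,b$ & $a\wedge\nx^\ab_{T_0}b$ & $\pv^\gl,\pv^\ab,\pv^\ca$\\
2 & $\langle\,a^n\,\rangle\,b$ & $a\wedge\nx^\gl_{T_0}b$ &
    $\pv^\gl,\pv^\ab,\pv^\ca,\nx^\ab$\\
3 & $b\,a^n$ & $a\wedge\pv^\ab_{T_0}b$ & $\nx^\gl,\nx^\ab,\pv^\ca$\\
4 & $b\,\langle\,a^n\,\rangle$ & $a\wedge\pv^\gl_{T_0}b$ &
    $\nx^\gl,\nx^\ab,\pv^\ab,\pv^\ca$\\
5 & $\langle_b\,a^n\,\rangle$ & $a\wedge\pv^\ca_{T_0}b$ &
    $\nx^\gl,\nx^\ab,\pv^\ab$\\
6 & $\langle^n\,\rangle^n$ & $\D_{T_0}$ or $\ret\wedge\pv^\ca_{T_0}\top$ &
    those of Theorem~\ref{thm:needed}\\
\hline
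\end{tabular}
\end{center}

The $a$-positions of rows 1 and 2, and the calls of row 6, are \emph{early} and
are named $x_1<\dots<x_n$. The $a$-positions of rows 3--5, and the returns of
row~6, are \emph{late} and are named $y_n<\dots<y_1$. Positions with an odd index
also carry a proposition $p$. The $b$-position is late in rows 1 and 2, and early
in rows 3--5.

A \emph{timing} is a sequence $e_1<\dots<e_n$ in $(-\frac14,\frac14)$ with
$e_i+e_j\ne0$ for all $i,j$. It places $x_i$ at time $1+e_i$ and $y_i$ at time
$1+\kappa-e_i$. The $b$-position has time $1$ if it is early and $1+\kappa$ if it
is late. The remaining brackets have fixed times in $\{\frac12,\frac32,\frac52\}$,
chosen so that time increases. For infinite words, append internal actions at
times $\kappa+\frac52,\kappa+\frac72,\dots$

A pair of an early and a late position is \emph{sensitive}. Its distance is
$\kappa-e_i$ in rows 1--5 and $\kappa-e_i-e_j$ in row 6. For every other pair, the
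comparison of its distance with any integer is independent of the timing.

Each test $t$ holds at the position of index $i$ in its group iff $e_i>0$, with
one exception: the second test of row 6 holds at $y_i$ iff $i>1$ and
$e_{i-1}+e_i>0$. Let $\Theta$ say that $t$ holds somewhere and that the
$t$-position of least index carries $p$. That position is the first $t$-position
if the group is early, and the last if it is late. So $\Theta$ is built from $t$
by untimed global modalities.

\medskip\noindent\textbf{Boxes.}
A \emph{box} is a nonempty set of timings specified by an interval $\Lambda$ of
\emph{free} indices, a radius $0<\varepsilon\le\frac14$, fixed values
$e_i\le-\varepsilon$ for the indices below $\Lambda$, and fixed values
$e_i\ge\varepsilon$ for those above. It consists of all timings with these values
and with $|e_i|<\varepsilon$ for $i\in\Lambda$. The set of all timings is a box.
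Boxes have three properties.
\begin{enumerate}
\item[(B1)] If $i$ is not free, then the signs of $e_i$ and of all sums $e_i+e_j$
are constant on the box.
\item[(B2)] Every nonempty subinterval $\Lambda'\subseteq\Lambda$ is the free
interval of a sub-box. To obtain it, halve the radius and fix the dropped values
in $(-\varepsilon,-\varepsilon/2)$ and $(\varepsilon/2,\varepsilon)$, in
increasing order and with distinct absolute values.
\item[(B3)] $\Theta$ is not constant on a box with $\Lambda=\{i,i+1\}$. For
$(e_i,e_{i+1})=(-\varepsilon/4,\varepsilon/2)$, the least index satisfying $t$ is
$i+1$. For $(-\varepsilon/2,-\varepsilon/4)$, it is $i+2$, or there is none and
$i+1=n$. As $n$ is odd, $\Theta$ changes its value.
\end{enumerate}

Call a modality \emph{blind} for a row if there is a number $s$, independent of
$n$, with the following property. For any fixed truth sets of its arguments, there
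are at most $s$ indices such that its truth set is constant on every box in which
these indices are not free. Boolean connectives and untimed modalities are blind,
with $s=0$.

\medskip\noindent\textbf{Claim 1.}
\emph{A formula $\varphi$ all of whose modalities are blind disagrees with
$\Theta$ on some word of the row.}

\smallskip
Start with the box of all timings, and process the subformulas of $\varphi$ bottom
up. We maintain that the truth sets of all processed subformulas are constant on
the current box. An interval of $\lambda$ indices has a subinterval of at least
$(\lambda-s)/(s+1)$ indices that avoids $s$ given ones. So~(B2) lets us process
the next subformula. If $n$ is large enough, at least two free indices remain at
the end. Now apply~(B2) and~(B3).

\medskip\noindent\textbf{Claim 2.}
\emph{In each row, the modalities of the last column are blind.}

\smallskip
At a given position, a clock modality tests the distance of at most one pair. This
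pair is determined by the untimed word and the truth set of the argument.

In rows 1 and 2, a past modality can test a sensitive pair only at the
$b$-position. In row 2, $\nx^\ab$ tests no sensitive pair, since the $b$-position
is not on the abstract path of the $x_i$. In rows 3--5, a future modality can test
a sensitive pair only at the $b$-position. The listed past modalities test none,
since the $b$-position is not on the relevant path of any $y_i$. By~(B1), $s=1$
suffices in all these cases.

In row 6, sensitive distances lie in
$(\kappa-\frac12,\kappa+\frac12)\setminus\{\kappa\}$. Hence the permitted duration
predicates do not depend on the timing. Consider $\varphi\Un^\gl_I\psi$, which
involves sensitive pairs only when evaluated at some $x_i$. Let $W$ be the set of
late $\psi$-positions such that all preceding late positions satisfy $\varphi$.
The late witnesses of the untimed formula $\varphi\Un^\gl\psi$ at $x_i$ form
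either $W$ or the empty set. The late positions at a distance in $I$ from $x_i$
form an initial or a final segment of the late group. This segment meets $W$ iff
it contains the first or the last element of $W$. By~(B1), it suffices that the
indices of these two elements are not free. For $\Cnt^k_T\psi$, use the indices of
the first $k$ late $\psi$-positions. The past modalities are symmetric. This
proves Claim~2.

\medskip
Row 6 with the test $\D_{T_0}$ now proves Theorem~\ref{thm:needed}. For
Theorem~\ref{thm:lattice}, take a modality $O\in M\setminus\cl(N)$. There are
three cases.
\begin{itemize}
\item $O$ is global. Use row 2 or row 4.
\item $O$ is local and $N$ contains no local modality. Use row 6. Its first test
can be written with $\nx^\ab$ or with $\pv^\ab$, and its second uses $\pv^\ca$.
The global clocks are covered by~\eqref{eq:clock}.
\item $O$ is local and $N$ contains a local modality. Then $N$ contains neither
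$O$ nor the global modality with the same direction as $O$. Use row 1, 3 or 5.
\end{itemize}
In each case $\Theta$ belongs to $\EC[\{O\}]$, and its language is not definable
in $\EC[N]$.\qed

\section{Proofs of Lemmas~\ref{lem:convex} and~\ref{lem:thin}}\label{app:comb}

The first proof merges positions with identical futures and ranks the classes by
age. Merging of this kind is familiar from translations of timed logics into
automata; compare~\cite{Wilke94,Ho19}.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
First let $R$ consist of pairs $x<y$. Call $x,x'\le m$ \emph{equivalent at $m$} if
$R(x)$ and $R(x')$ agree above $m$. There are at most $K$ classes. Order them by
their least elements, and let $\rk_m(x)\in\{1,\dots,K\}$ be the place of the class
of $x$. On passing from $m$ to $m+1$, classes may merge, and the new position
either joins a class or forms a new last class. So $\rk_m(x)$ is nonincreasing in
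$m$. Define
\[
R_j(x)=\{y\in R(x):\rk_{y-1}(x)=j\},\qquad B_j=\bigcup_xR_j(x).
\]
Suppose that $y\in B_j$, $x<y$ and $\rk_{y-1}(x)=j$. Then $x$ is equivalent at
$y-1$ to some $x'$ with $R(x',y)$, and so $y\in R_j(x)$. Thus $R_j(x)$ is the
intersection of $B_j$ with $\{y>x:\rk_{y-1}(x)=j\}$. The latter set is an
interval, by monotonicity of the rank.

Positions equivalent at $m$ remain equivalent afterwards. So the part of $R_j(x)$
above $m$ depends only on the class of $x$ at $m$. If $\min R_j(x)$ or
$\max R_j(x)$ exceeds $m$, it is the minimum or maximum of that part. Hence both
functions are $K$-thin.

Now let $R$ consist of pairs $x>y$. Call $x,x'\ge m$ equivalent at $m$ if they
have the same \emph{trace} $R(x)\cap[0,m)$. In an infinite word, a class may have
no greatest element, so we order the classes as follows. The infinite classes come
first, in the lexicographic order of their traces, read as bit strings from
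position $0$. The finite classes follow, by decreasing greatest element.

We check that $\rk_{m-1}(x)\le\rk_m(x)$ for $x\ge m\ge1$. Let $E'$ be the class of
$x$ at $m-1$, and let $E$ precede it. It suffices to find a class at $m$ that is
contained in $E$ and precedes the class of $x$ at $m$. If $E$ is finite, then so
is $E'$, and the class of $\max E$ will do. If $E$ is infinite, it contains an
infinite class at $m$. This class precedes all finite classes. It also precedes
any infinite class contained in $E'$, since appending a bit to two distinct traces
preserves their order. The rest of the proof is as before, with $\rk_{y+1}$ in
place of $\rk_{y-1}$.

Since there are at most $K$ classes at each $m$, all these definitions are
first-order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Suppose that $h(x)>x$ on the domain of $h$. The \emph{span} of a value $y$ is the
union of the intervals $[x,y)$ over all $x$ with $h(x)=y$. It is a nonempty
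interval ending at $y-1$. By thinness, each position lies in at most $K$ spans.
Let $H_i$ be the set of values whose span is strictly contained in exactly $i$
spans. Then $i<K$, the sets $H_i$ are first-order definable, and the spans of two
distinct elements of $H_i$ are incomparable under inclusion.

Let $h(x)=y\in H_i$, and let $y'\in H_i$ with $x<y'<y$. The span of $y'$ ends
before that of $y$ and is not contained in it. So it starts earlier, and therefore
contains $x$. The span of $y$ contains $x$ as well. Hence $H_i$ has at most $K$
elements in $(x,y]$.

If $h(x)<x$, define spans as unions of the intervals $(y,x]$. They may be
infinite, which does not affect the mirrored argument.
\end{proof}

\end{document}
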